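\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\SO}{\mathrm{SO(3)}}

\title{A short convergence proof for a global velocity-aided attitude observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martin, Sarras, Hua and Hamel proved that their observer for the attitude and velocity of a rigid body is uniformly globally exponentially convergent, when the measurements are perfect and the three gain matrices have positive definite symmetric parts. We give a simpler proof under the same assumptions. If $\sigma$ is the least eigenvalue of these symmetric parts, the Euclidean norm of the error multiplied by $\exp(\sigma t)$ grows no faster than linearly, and this is read off from two inner products. The proof needs no weighted Lyapunov function, no absorption of the coupling term and no theorem on cascades.
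\end{abstract}

\section{Introduction}\label{sec:intro}
An accelerometer cannot tell gravity from the acceleration of the vehicle that carries it. A common remedy in attitude estimation is to supplement the inertial and magnetic sensors with a measurement of the linear velocity. For velocity measured in body axes, the observers of~\cite{HMH} preserve the geometry of rotations and converge almost globally. By letting the estimates evolve freely in a vector space, Martin, Sarras, Hua and Hamel~\cite[Theorem~1]{MSHH} obtained global exponential convergence. Their design was later extended to higher-order filters with scalar gains in~\cite{BBCC}. With scalar gains, the error equations become time-invariant in Earth axes. The theorem of~\cite{MSHH}, however, allows matrix gains that need not be symmetric or commute, and this reduction then fails in general.

The error system consists of three dissipative blocks, one of which drives another, and the whole question is how to handle this coupling. There are two standard ways. The first weights the blocks so that the dissipation absorbs the coupling. This is the proof in~\cite{MSHH}: it builds a Lyapunov function with adjustable weights, splits the cross term by Young's inequality, and takes a parameter small enough; see~\cite[Appendix~D]{RBS} for weighted norms on general cascades. The second estimates the driving block and then treats the driven block as a forced system, as for hierarchies of contracting systems~\cite{LS}. The norm of a forced block may vanish and fail to be differentiable, so one uses either Dini derivatives and a comparison argument, as in~\cite[Theorem~12]{SS}, or a bound on the transition matrix inside a convolution integral, as in~\cite[proof of Theorem~5]{Vrabel}.

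This note proves the theorem of~\cite{MSHH} in full generality by shortening the second way. We differentiate the unweighted norm of the \emph{whole} error rather than that of the driven block. The whole error solves a homogeneous linear equation, so a nonzero solution never vanishes and ordinary calculus applies. Once the decay is factored out, all that is left to integrate is a constant. The ingredients are classical: estimating the Euclidean norm through the symmetric part of the system matrix goes back at least to Wa\.zewski~\cite{Wazewski}, see also~\cite{Coppel}, and exponential rescaling is the usual integrating factor. The observer and its error coordinates are those of~\cite{MSHH}, and bounds of the form obtained here also follow from the forced-system argument. Our contribution is only the shorter route.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:observer} recalls the observer, derives its error equations, proves the theorem, and examines how tight the resulting bound is.

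\section{The design model}\label{sec:model}
We keep the notation of~\cite{MSHH}. The orientation $R\in\SO$ of the body obeys $\dot R=RS(\omega)$, where $\omega$ is the angular velocity in body axes and $S(\omega)u:=\omega\times u$. In the North-East-Down frame $(E_1,E_2,E_3)$, gravity is $gE_3$ and the magnetic field is a constant vector $B=(B_1,0,B_3)^T$, with $g,B_1>0$. Seen from the body, these vectors are $\gamma:=gR^TE_3$ and $\beta:=R^TB$. If $v$ and $a$ denote the velocity and the specific acceleration in body axes, then
\begin{equation}\label{eq:model}
 \dot v=v\times\omega+\gamma+a,\qquad
 \dot\gamma=\gamma\times\omega,\qquad
 \dot\beta=\beta\times\omega.
\end{equation}
As in the convergence analysis of~\cite{MSHH}, the signals $v,\omega,a,\beta$ are measured without bias or noise.

We only require $\omega$ and $a$ to be locally integrable; in particular, they may be unbounded. Solutions are then locally absolutely continuous, and relations involving derivatives hold almost everywhere (everywhere if $\omega$ and $a$ are continuous). We write $\abs{\cdot}$ for the Euclidean norm and $\norm{\cdot}$ for the Frobenius norm.

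\section{The observer and its analysis}\label{sec:observer}
\subsection{The observer}
Given constant real $3\times3$ gain matrices $K,L,M$, the observer of~\cite{MSHH} is
\begin{align*}
 \dot{\hat v}&=\hat v\times\omega+a+\hat\gamma-(L+K)(\hat v-v),\\
 \dot{\hat\gamma}&=\hat\gamma\times\omega-\bigl(LS(\omega)-S(\omega)L+LK\bigr)(\hat v-v),\\
 \dot{\hat\beta}&=\hat\beta\times\omega-M(\hat\beta-\beta).
\end{align*}
Its error $e:=(e_v,e_\gamma,e_\beta)\in\mathbb{R}^9$ has components $e_v:=\hat v-v$, $e_\gamma:=\hat\gamma-\gamma-Le_v$ and $e_\beta:=\hat\beta-\beta$, which satisfy
\begin{equation}\label{eq:error}
\begin{aligned}
 \dot e_v&=e_v\times\omega-Ke_v+e_\gamma,\\
 \dot e_\gamma&=e_\gamma\times\omega-Le_\gamma,\\
 \dot e_\beta&=e_\beta\times\omega-Me_\beta.
\end{aligned}
\end{equation}
The first and third lines come from subtracting~\eqref{eq:model} from the observer. The second follows from the first because, with $S:=S(\omega)$,
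\[
 \dot{\hat\gamma}-\dot\gamma
 =-S(e_\gamma+Le_v)-(LS-SL+LK)e_v
 =-Se_\gamma-L(S+K)e_v
 =-Se_\gamma+L(\dot e_v-e_\gamma).
\]

\subsection{Convergence analysis}
The following statement is Theorem~1 of~\cite{MSHH}, with an explicit bound.

\begin{thm}\label{th:main}
Assume the symmetric parts of $K,L,M$ are positive definite, and let $\sigma>0$ be the least of their eigenvalues. For every locally integrable $\omega$ and every initial time $t_0$, the solutions of~\eqref{eq:error} satisfy
\begin{equation}\label{eq:bound}
 \abs{e(t_0+t)}\le(1+t)\exp(-\sigma t)\,\abs{e(t_0)},\qquad t\ge0.
\end{equation}
In particular, the origin is uniformly globally exponentially stable, with any rate $\lambda\in(0,\sigma)$.
\end{thm}

\begin{proof}
Shift time so that $t_0=0$. A solution of a homogeneous linear system that vanishes once is identically zero, so we may assume that $e$ never vanishes.

The vector $x=(x_v,x_\gamma,x_\beta):=\exp(\sigma t)\,e$ solves~\eqref{eq:error} with gains $K-\sigma I$, $L-\sigma I$, $M-\sigma I$, whose symmetric parts are positive semidefinite. Since $\inner{u}{u\times\omega}=0$ for all $u$,
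\[
 \inner{x_\gamma}{\dot x_\gamma}\le0
 \qquad\text{and}\qquad
 \inner{x}{\dot x}\le\inner{x_v}{x_\gamma}\le\abs{x}\,\abs{x_\gamma}.
\]
By the first inequality $\abs{x_\gamma}$ does not increase, so the second gives
\[
 \frac{d}{dt}\abs{x}=\frac{\inner{x}{\dot x}}{\abs{x}}\le\abs{x_\gamma}\le\abs{x(0)}.
\]
Hence $\abs{x(t)}\le(1+t)\abs{x(0)}$, which is~\eqref{eq:bound}. The last claim follows from $1+t\le(1+1/\delta)\exp(\delta t)$, with $\delta:=\sigma-\lambda$.
\end{proof}

The attitude is recovered by the formula of~\cite[Corollary~2]{MSHH}, and it inherits the decay~\eqref{eq:bound}.

\begin{cor}
Keep the assumptions of Theorem~\ref{th:main}, and set
\[
 \tilde R:=\begin{pmatrix}
 \dfrac{(\hat\gamma\times\hat\beta)\times\hat\gamma}{g^2B_1}&
 \dfrac{\hat\gamma\times\hat\beta}{gB_1}&
 \dfrac{\hat\gamma}{g}\end{pmatrix}^T.
\]
For each $r>0$ there is a constant $C$, depending only on $r$, $g$, $B$ and the gains, such that $\abs{e(t_0)}\le r$ implies
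\[
 \norm{\tilde R(t_0+t)-R(t_0+t)}\le C(1+t)\exp(-\sigma t)\,\abs{e(t_0)},\qquad t\ge0.
\]
\end{cor}

\begin{proof}
The matrix $\tilde R$ is a polynomial function $P(\hat\gamma,\hat\beta)$. Rotations preserve cross products, so $\gamma\times\beta=gB_1R^TE_2$ and $(\gamma\times\beta)\times\gamma=g^2B_1R^TE_1$, whence $P(\gamma,\beta)=R$. The pair $(\gamma,\beta)$ has constant norm, and its distance to $(\hat\gamma,\hat\beta)$ is at most $(1+\norm{L})\abs{e}$. By~\eqref{eq:bound}, both pairs stay in a ball determined by $r$, $g$, $B$ and the gains. As $P$ is Lipschitz on this ball, \eqref{eq:bound} gives the result.
\end{proof}

\subsection{Gain tuning and transient behavior}
The bound~\eqref{eq:bound} involves the gains only through $\sigma$, and does not involve the motion of the body at all. Among bounds that depend only on $\sigma$ and $t$, it is optimal up to a factor of at most~$\sqrt2$. Indeed, take $K=L=M=\sigma I$ and a constant vector $u\neq0$. Along any motion of the body,
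\[
 e_\gamma(t)=\exp(-\sigma t)R(t)^Tu,\qquad e_v(t)=t\,e_\gamma(t),\qquad e_\beta(t)=0
\]
solves~\eqref{eq:error}, and
\[
 \abs{e(t)}=\sqrt{1+t^2}\,\exp(-\sigma t)\,\abs{e(0)}\ge\frac{1+t}{\sqrt2}\exp(-\sigma t)\,\abs{e(0)}.
\]
Thus the rate $\lambda=\sigma$ cannot be allowed in Theorem~\ref{th:main}.

For small $\sigma$, this example also has $\abs{e(1)}>\abs{e(0)}$. The Euclidean norm is therefore not in general a Lyapunov function for~\eqref{eq:error}, which explains the weights in~\cite{MSHH}. The proof above can do without them because it does not ask the norm to decrease.

\section{Conclusion}
With perfect measurements and gains whose symmetric parts are positive definite, the convergence of the observer of~\cite{MSHH} comes down to two facts about the error rescaled by $\exp(\sigma t)$: the norm of its gravity component does not increase, and this norm bounds the speed at which the total norm can grow. One integration then yields uniform global exponential stability.

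\end{document}
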